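\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ee}{\mathrm{e}}
\title{Proportional Residual and Count Weighted Residual Kaczmarz Methods with Oblique Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We combine the Kaczmarz method with oblique projection with two row selection rules, and show that they remove the dominant singular values from the convergence rate without any preprocessing of the matrix. Let $\lambda$ be the smallest nonzero eigenvalue of $A^TA$, and let $\tau_q$ be the sum of all but its $q$ largest eigenvalues. If rows are drawn in proportion to their squared residuals, the expected squared error satisfies the best known bound for the greedy oblique methods, and it also contracts by $1-\lambda/(4\tau_1+4\lambda)$ every two steps. With $p\ge 50(q+1)$ stored rows it contracts by $1-p\lambda/(50\tau_q)$ every $p$ steps. Both this rate and this memory are optimal up to absolute constants. A deterministic rule also attains a rate of order $\lambda/\tau_1$. The GRKO and MWRKO methods do not: on an explicit system with $m$ rows they need order $m$ steps to halve the squared error, whereas the randomized method needs a bounded number.
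\end{abstract}

\section{Introduction}
We study the consistent linear system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A\in R^{m\times n}$ has nonzero rows $a_1^T,\dots,a_m^T$ and $b\in R^m$. Its least-norm solution is $x^*=A^\dag b$. Let $\lambda_1\ge\dots\ge\lambda_\varrho=\lambda$ be the nonzero eigenvalues of $A^TA$. We assume $\varrho\ge3$, since otherwise the oblique methods below solve (\ref{sys}) in two steps.

The Kaczmarz method projects the iterate onto one equation at a time. Strohmer and Vershynin \cite{SV} proved that random selection contracts the expected squared error by $1-\lambda/\|A\|_F^2$ per step. The maximal weighted residual rule \cite{Mc,DG} and the greedy randomized rule \cite{BW} improve this factor by using the residual. Steinerberger \cite{St} studied sampling in proportion to a power of the residual. For correlated rows it helps to project onto two equations at once, as in the two-subspace method \cite{NW} and the Kaczmarz method with oblique projection (KO) \cite{LWBL}.

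Wang, Li, Bao and Liu \cite{WLBL} combined KO with the two greedy rules and obtained the GRKO and MWRKO methods. Put
\[
\gamma_1=\max_i\sum_{s\ne i}\|a_s\|^2,\qquad
\gamma_2=\max_{i\ne j}\sum_{s\ne i,j}\|a_s\|^2,\qquad
\Delta=\max_{i\ne j}\sin^2\angle(a_i,a_j),
\]
\begin{equation}\label{rho}
\rho_0=1-\frac{\lambda}{\|A\|_F^2},\qquad \rho_1=1-\frac{\lambda}{\Delta\gamma_1},\qquad
\rho_k=1-\frac{\lambda}{\Delta\gamma_2}\quad(k\ge2).
\end{equation}
They proved the factors $\rho_k$ for MWRKO. For GRKO they proved, in expectation, factors $\zeta_k\ge\rho_k$, where $\zeta_k=1-\frac{\lambda}{2\Delta}(\gamma_2^{-1}+\|A\|_F^{-2})$ for $k\ge2$. Su, Han, Zeng and Xie \cite{SHZX} tightened the threshold of GRKO and proved the factors $\rho_k$ along every path of the resulting GMIRK method. To our knowledge, (\ref{rho}) is the best published bound for this family. One pair of orthogonal rows already gives $\Delta=1$, however strongly the other rows are correlated.

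A more robust measure of correlation is the spectral tail
\[
\tau_q=\lambda_{q+1}+\dots+\lambda_\varrho\qquad(0\le q<\varrho).
\]
Rates in terms of $\tau_q$ are known for methods that first extract global information from $A$ or transform it. Volume sampling of $q+1$ rows gives the factor $1-\lambda/\tau_q$ per block \cite{XXZ}. Related rates follow from constraining the iterates to a subsystem chosen in advance \cite{LR}, and from a randomized Hadamard transform \cite{DNRY}. We show that for oblique projections the residual alone suffices.

Our proportional residual method (PRKO) costs no more per step than GRKO. It satisfies (\ref{rho}) in expectation, and also a bound in which $\Delta\gamma_2$ is replaced by a constant multiple of $\tau_1$ (Theorem \ref{t1}). With $O(q)$ stored rows, $\tau_1$ is replaced by $\tau_q$, with an absolute constant and no logarithmic loss (Theorem \ref{t2}). Our count weighted residual method (CWRKO) is a deterministic counterpart for $q=1$ (Theorem \ref{t3}). The change of selection rule is necessary: the greedy rules can be slower by a factor of order $m$, whatever fixed number of rows is stored (Theorem \ref{t4}).

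Section 2 gives the iteration and two lemmas. Section 3 introduces the two methods and proves their convergence. Section 4 contains the lower bounds, and Section 5 concludes.

Throughout, $\tilde x=x^*+P_{N(A)}x^{(0)}$ is the solution nearest to the initial point, where $P_L$ is the orthogonal projector onto a subspace $L$. We write $z^{(k)}=x^{(k)}-\tilde x$ and $r^{(k)}=b-Ax^{(k)}=-Az^{(k)}$. The symbol $E_k$ denotes expectation conditional on the first $k$ steps, and $\ee=\exp(1)$. Once the residual vanishes, the iterate is kept fixed.

\section{Kaczmarz-type Method with Oblique Projection and Memory, and its Lemmas}
The KO method orthogonalizes each new row against the preceding one. Algorithm \ref{a1} uses up to $p$ preceding rows. After every $p$ steps it discards all of them except the latest.

\begin{algorithm}[ht]
\caption{Kaczmarz-type Method with Oblique Projection and Memory $p$}\label{a1}
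\begin{algorithmic}[1]
\Require $A$, $b$, $x^{(0)}$, an integer $p\ge1$; set $S_0=\emptyset$
\For{$k=0,1,2,\dots$ while $r^{(k)}\ne0$}
\State Select an index $i_{k+1}$ with $r^{(k)}_{i_{k+1}}\ne0$
\State $w=P_ka_{i_{k+1}}$, where $P_k$ is the orthogonal projector onto $\{a_i:i\in S_k\}^\perp$
\State $x^{(k+1)}=x^{(k)}+r^{(k)}_{i_{k+1}}w/\|w\|^2$
\State $S_{k+1}=\{i_{k+1}\}$ if $p$ divides $k$, and $S_{k+1}=S_k\cup\{i_{k+1}\}$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

For $p=1$ this is exactly the KO iteration of \cite{LWBL,WLBL}. In general, line 3 is one Gram--Schmidt step and costs $O(np)$ operations. Keeping all selected rows, with a maximal residual rule, gives the method of \cite{LNW}.

Both lemmas hold for any selection rule. The first extends Lemmas 1 and 2 of \cite{WLBL}.

\begin{lemma}\label{l1}
In Algorithm \ref{a1} we have $w\ne0$, and $z^{(k+1)}$ is the orthogonal projection of $z^{(k)}$ onto $\{a_i:i\in S_k\cup\{i_{k+1}\}\}^\perp$. Moreover,
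\begin{equation}\label{pyth}
\|z^{(k)}\|^2-\|z^{(k+1)}\|^2=\|z^{(k)}-z^{(k+1)}\|^2=\frac{|r^{(k)}_{i_{k+1}}|^2}{\|P_ka_{i_{k+1}}\|^2},
\qquad \|r^{(k)}\|^2\ge\lambda\|z^{(k)}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Assume $P_kz^{(k)}=z^{(k)}$, which holds for $k=0$. Then $\langle w,z^{(k)}\rangle=-r^{(k)}_{i_{k+1}}\ne0$. Hence $w\neq0$ and $z^{(k+1)}=z^{(k)}-\langle w,z^{(k)}\rangle w/\|w\|^2$. This is the stated projection, and the equalities follow. Since $S_{k+1}\subseteq S_k\cup\{i_{k+1}\}$, the assumption holds for $k+1$. Finally, $z^{(0)}$ and all directions $w$ lie in $R(A^T)$, which gives the inequality.
\end{proof}

The second lemma is the main tool for large memory. Its proof keeps a quadratic form positive definite while subtracting rows from it. This is in the spirit of the barrier method of Batson, Spielman and Srivastava \cite{BSS}.

\begin{lemma}\label{l2}
Let $M\in R^{n\times n}$ be symmetric positive definite, and put $\nu_j=a_j^TM^{-1}a_j$ and $\nu=\sum_j\nu_j$. Let vectors $z_0,\dots,z_{N-1}$ and indices $j_0,\dots,j_{N-1}$ satisfy
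\[
\langle a_{j_t},z_t\rangle\ne0,\qquad \langle a_{j_l},z_t\rangle=0\quad(l<t).
\]
Put $\pi_t(j)=\langle a_j,z_t\rangle^2/\|Az_t\|^2$. There are numbers $X_t(j)\ge0$, depending only on $A$, $M$, $z_0,\dots,z_t$ and $j_0,\dots,j_{t-1}$, such that
\begin{equation}\label{barA}
\sum_{t<N}X_t(j_t)\le N\ln2
\end{equation}
and
\begin{equation}\label{barB}
\max_{t<N}\frac{z_t^TMz_t}{\|Az_t\|^2}\ge\frac{N}{2\ee\nu}\exp\Big(-\frac1N\sum_{t<N}\sum_j\pi_t(j)X_t(j)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be a symmetric matrix that is positive definite on a subspace $L$. Write $\bar G$ and $\bar a_j$ for the restriction of $G$ and the projection of $a_j$, expressed in an orthonormal basis of $L$. Put $\det_LG=\det\bar G$, with value $1$ if $L=\{0\}$, and
\[
y_j(G,L)=\bar a_j^T\bar G^{-1}\bar a_j=\max_{0\ne x\in L}\frac{\langle a_j,x\rangle^2}{x^TGx}.
\]
If $\bar a_j\ne0$, Cramer's rule in a basis starting with $\bar a_j/\|\bar a_j\|$ gives
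\begin{equation}\label{cramer}
\det\nolimits_{L\cap a_j^\perp}G=\det\nolimits_LG\cdot\frac{y_j(G,L)}{\|\bar a_j\|^2}.
\end{equation}

Let $L_0=R^n$ and $L_{t+1}=L_t\cap a_{j_t}^\perp$, so that $z_t\in L_t$. Starting from $G_0=M$, define
\[
\omega_t(j)=\max\{\nu_j,\,y_j(G_t,L_t)\},\qquad
G_{t+1}=G_t-\sum_j\frac{\pi_t(j)}{2\omega_t(j)}a_ja_j^T,\qquad
X_t(j)=\ln\frac{\omega_t(j)}{\nu_j}.
\]
Suppose that $G_t$ is positive definite on $L_t$. On $L_t$, the matrix $F=\bar G_t^{-1/2}(\bar G_t-\bar G_{t+1})\bar G_t^{-1/2}$ is positive semidefinite, and
\[
\operatorname{tr}F=\sum_j\frac{\pi_t(j)\,y_j(G_t,L_t)}{2\omega_t(j)}\le\frac12 .
\]
Thus $G_{t+1}$ is positive definite on $L_t$, hence on $L_{t+1}$, and the recursion is well defined. Since $\det(I-F)\ge1-\operatorname{tr}F$, we also have $\det_{L_t}G_{t+1}\ge\frac12\det_{L_t}G_t$.

Put $\Phi_t=\det_{L_t}G_t/\det_{L_t}M$. Then $\Phi_0=1$, and $\Phi_t\le1$ because $G_t\preceq M$. For $j=j_t$ we have
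\[
0<y_j(M,L_t)\le\min\{\nu_j,\,y_j(G_t,L_t)\},\qquad y_j(G_{t+1},L_t)\ge y_j(G_t,L_t).
\]
Applying (\ref{cramer}) to $G_{t+1}$ and to $M$, we get
\[
\Phi_{t+1}=\frac{\det_{L_t}G_{t+1}}{\det_{L_t}M}\cdot\frac{y_j(G_{t+1},L_t)}{y_j(M,L_t)}
\ge\frac{\Phi_t}{2}\cdot\frac{\omega_t(j)}{\nu_j}.
\]
Multiplying over $t<N$ proves (\ref{barA}).

Next, $z_t^TG_{t+1}z_t>0$ implies
\[
\frac{z_t^TMz_t}{\|Az_t\|^2}\ge\sum_{l\le t}\sum_j\frac{\pi_l(j)\pi_t(j)}{2\omega_l(j)}.
\]
Put $Q_l(j)=\sum_{t=l}^{N-1}\pi_t(j)$ and $Q_N(j)=0$. Average over $t$, and apply the arithmetic--geometric mean inequality with the weights $\pi_l(j)/N$, omitting terms of weight zero. This gives
\begin{equation}\label{amgm}
\max_{t<N}\frac{z_t^TMz_t}{\|Az_t\|^2}
\ge\frac1{2N}\sum_{l,j}\pi_l(j)\frac{Q_l(j)}{\omega_l(j)}
\ge\frac12\exp\Big(\frac1N\sum_{l,j}\pi_l(j)\Big[\ln\frac{Q_l(j)}{\nu_j}-X_l(j)\Big]\Big).
\end{equation}
Since $\pi_l(j)=Q_l(j)-Q_{l+1}(j)$ and the logarithm is increasing,
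\[
\sum_{l,j}\pi_l(j)\ln\frac{Q_l(j)}{\nu_j}\ge\sum_j\int_0^{Q_0(j)}\ln\frac{x}{\nu_j}\,dx
=\sum_jQ_0(j)\ln\frac{Q_0(j)}{\ee\nu_j}\ge N\ln\frac{N}{\ee\nu}.
\]
The last step is the log-sum inequality, with $\sum_jQ_0(j)=N$. Substitution in (\ref{amgm}) proves (\ref{barB}).
\end{proof}

\section{Proportional Residual and Count Weighted Residual Kaczmarz Methods with Oblique Projection}
We now specify line 2 of Algorithm \ref{a1}. Neither rule uses any spectral information about $A$.

\subsection{Proportional Residual Kaczmarz Method with Oblique Projection}
The GRKO method discards the rows below a threshold and samples the others in proportion to their squared residuals. We omit the threshold, which leaves a sampling rule of the type studied in \cite{St} for orthogonal projections.

\begin{algorithm}[ht]
\caption{Proportional Residual Kaczmarz Method with Oblique Projection (PRKO)}
\begin{algorithmic}[1]
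\State Run Algorithm \ref{a1}, selecting $i_{k+1}=j$ with probability $|r^{(k)}_j|^2/\|r^{(k)}\|^2$
\end{algorithmic}
\end{algorithm}

The first theorem applies already to $p=1$. Its proof uses a sampled row to eliminate one dominant direction, as does the error doubling lemma for randomly pivoted Cholesky \cite[Lemma 5.5]{CETW}. Here the sampling law depends on the current error, so the error has to be followed together with the matrix.

\begin{theorem}\label{t1}
For the consistent system (\ref{sys}), any $x^{(0)}\in R^n$ and any $p\ge1$, the PRKO iterates satisfy
\begin{equation}\label{main1}
E\|x^{(k)}-\tilde x\|^2\le\min\Big\{\prod_{s=0}^{k-1}\rho_s,\ \Big(1-\frac{\lambda}{4(\tau_1+\lambda)}\Big)^{\lfloor k/2\rfloor}\Big\}\|x^{(0)}-\tilde x\|^2 .
\end{equation}
If $x^{(0)}\in R(A^T)$, the iterates converge in mean square to $x^*$.
\end{theorem}
\begin{proof}
Assume $r^{(k)}\ne0$, and let $J=\{j:r_j^{(k)}\ne0\}$. By (\ref{pyth}) and the Cauchy--Schwarz inequality,
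\begin{equation}\label{one}
\|z^{(k)}\|^2-E_k\|z^{(k+1)}\|^2=\sum_{j\in J}\frac{|r_j^{(k)}|^4}{\|r^{(k)}\|^2\|P_ka_j\|^2}
\ge\frac{\|r^{(k)}\|^2}{\sum_{j\in J}\|P_ka_j\|^2}.
\end{equation}
For $k=0$ the last denominator is at most $\|A\|_F^2$. For $k\ge1$ we have $i_k\in S_k$, so $\|P_ka_j\|^2\le\Delta\|a_j\|^2$. By Lemma \ref{l1}, $J$ excludes $i_k$, and for $k\ge2$ it also excludes $i_{k-1}\ne i_k$. The denominator is therefore at most $\Delta\gamma_1$ for $k=1$, and at most $\Delta\gamma_2$ for $k\ge2$. Thus $E_k\|z^{(k+1)}\|^2\le\rho_k\|z^{(k)}\|^2$. These factors are nonnegative: projecting out two rows shows $\Delta\gamma_2\ge\tau_2\ge\lambda$. The first bound follows.

For the second bound, let $u$ and $v$ be leading left and right unit singular vectors of $A$. Put
\[
B=A-(\sqrt{\lambda_1}-\sqrt\lambda)\,uv^T,\qquad g=\sqrt{\lambda_1-\lambda}\;v,
\]
and let $\beta_j^T$ be the rows of $B$. There are scalars $c_j$ such that
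\begin{equation}\label{split}
a_j=c_jg+\beta_j,\qquad \|Ax\|^2=\langle g,x\rangle^2+\|Bx\|^2\quad(x\in R^n).
\end{equation}
Also $\|B\|_F^2=\tau_1+\lambda$, and $\|Bx\|^2\ge\lambda\|x\|^2$ on $R(A^T)$. Write $z=z^{(k)}\ne0$, and define three probability vectors by
\[
\pi_j=\frac{\langle a_j,z\rangle^2}{\|Az\|^2},\qquad
\phi_j=\frac{\langle\beta_j,z\rangle^2}{\|Bz\|^2},\qquad
\psi_j=\frac{\|\beta_j\|^2}{\|B\|_F^2}.
\]
By (\ref{split}) and the Cauchy--Schwarz inequality, $\pi_j\le c_j^2+\phi_j$.

For $\pi_j>0$, let $\Gamma_j$ be the conditional expectation of $\|z\|^2-\|z^{(k+2)}\|^2$ given the first $k$ steps and $i_{k+1}=j$. We claim that
\begin{equation}\label{claim}
\Gamma_j\ge\frac{\|Bz\|^2}{2\|B\|_F^2}\cdot\frac{c_j^2+\phi_j}{c_j^2+\psi_j}.
\end{equation}
If $c_j=0$, then $a_j=\beta_j$. The first step alone decreases the squared error by at least $\langle\beta_j,z\rangle^2/\|\beta_j\|^2$, which is twice the right side of (\ref{claim}).

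If $c_j\ne0$, let $C$ be the matrix $B$ with the extra row $\beta_j^T/c_j$. For $x\perp a_j$ we have $\langle g,x\rangle=-\langle\beta_j,x\rangle/c_j$, and hence $\|Ax\|=\|Cx\|$. Since $j\in S_{k+1}$, it follows that
\[
\|AP_{k+1}\|_F=\|CP_{k+1}\|_F\le\|C\|_F,\qquad \|Az'\|=\|Cz'\|,\quad\text{where }z'=z^{(k+1)}.
\]
Apply (\ref{pyth}) to the first step and (\ref{one}) to the second. Then
\[
\Gamma_j\ge\|z-z'\|^2+\frac{\|Cz'\|^2}{\|C\|_F^2}
\ge\frac{\|C(z-z')\|^2+\|Cz'\|^2}{\|C\|_F^2}\ge\frac{\|Cz\|^2}{2\|C\|_F^2}.
\]
The last expression equals the right side of (\ref{claim}), so the claim holds.

Now
\[
\frac{c_j^2+\phi_j}{c_j^2+\psi_j}\ge\frac{c_j^2+\phi_j}{c_j^2+\phi_j+\psi_j}\ge\frac{\pi_j}{\pi_j+\psi_j},
\qquad \sum_{\pi_j>0}\frac{\pi_j^2}{\pi_j+\psi_j}\ge\frac12,
\]
where the last inequality is again Cauchy--Schwarz. Averaging (\ref{claim}) with the weights $\pi_j$ gives
\[
\|z\|^2-E_k\|z^{(k+2)}\|^2\ge\frac{\|Bz\|^2}{4\|B\|_F^2}\ge\frac{\lambda\|z\|^2}{4(\tau_1+\lambda)}.
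\]
Iteration and the monotonicity of $\|z^{(k)}\|$ give (\ref{main1}). If $x^{(0)}\in R(A^T)$, then $\tilde x=x^*$.
\end{proof}

\noindent{\bf Remark 1.} The first term in (\ref{main1}) is at most the GRKO bound of \cite{WLBL}. It equals the MWRKO and GMIRK bounds, although it holds in expectation only. In the second term, $\tau_1=\|A\|_F^2-\|A\|_2^2$. Projecting out one row shows that $\tau_1\le\Delta\gamma_1$ for every matrix. In Example \ref{e1} with $p=1$, we have $\tau_1=4$ while $\Delta\gamma_2$ is of order $m$.

\medskip
With more memory, the number of singular values removed is proportional to $p$.

\begin{theorem}\label{t2}
Let $q\ge0$ and $50(q+1)\le p\le\varrho$. For the consistent system (\ref{sys}), any $x^{(0)}\in R^n$ and any integer $K\ge0$, the PRKO iterates satisfy
\begin{equation}\label{main2}
E\|x^{(Kp+1)}-\tilde x\|^2\le\Big(1-\frac{p\lambda}{50\,\tau_q}\Big)^K\|x^{(0)}-\tilde x\|^2 .
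\end{equation}
\end{theorem}
\begin{proof}
Fix $k\ge1$ such that $p$ divides $k-1$, and condition on the first $k$ steps. Write $z_t=z^{(k+t)}$ and $j_t=i_{k+t+1}$. It suffices to prove $E_k\|z_p\|^2\le(1-p\lambda/(50\tau_q))\|z_0\|^2$. We may assume $z_0\neq 0$.

Let $N\le p$ be the number of the next $p$ steps that are actually performed. For $t<N$ we have $S_{k+t}=\{i_k,j_0,\dots,j_{t-1}\}$. The vector $z_t$ is orthogonal to these rows, and $z_0-z_t$ lies in their span. Thus the hypotheses of Lemma \ref{l2} on $z_t$ and $j_t$ hold, and
\begin{equation}\label{disp}
\|z_0-z_t\|^2=\|z_0\|^2-\|z_t\|^2\le D:=\|z_0\|^2-\|z_p\|^2 .
\end{equation}

We apply the lemma with
\[
\mu=\frac{\tau_q}{q+1},\qquad M=A^TA+\mu\Big(I-\frac{z_0z_0^T}{\|z_0\|^2}\Big).
\]
This matrix is positive definite because $Az_0\ne0$. The numbers $\nu_j$ are then ridge leverage scores \cite{AM}, except that the direction $z_0$ is not penalized. Both $AM^{-1}A^T$ and $A(A^TA+\mu I)^{-1}A^T$ lie between $0$ and $I$, and their difference has rank at most one. Their traces therefore differ by at most one, so
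\begin{equation}\label{nu}
\nu\le1+\sum_{i=1}^{\varrho}\frac{\lambda_i}{\lambda_i+\mu}\le1+q+\frac{\tau_q}{\mu}=2(q+1).
\end{equation}
The distance from $z_t$ to the line through $0$ and $z_0$ is at most $\|z_t-z_0\|$. Hence (\ref{disp}) gives
\begin{equation}\label{Mz}
z_t^TMz_t\le\|Az_t\|^2+\mu D\qquad(t<N).
\end{equation}

Put
\[
X=\frac1p\sum_{t<N}\sum_j\pi_t(j)X_t(j),\qquad Y=\ee^{-X}\in(0,1].
\]
The event $\{t<N\}$ and the numbers $X_t(j)$ are determined before $j_t$ is drawn, and $j_t$ has conditional law $\pi_t$. By (\ref{barA}),
\[
E_kX=\frac1p\,E_k\sum_{t<N}X_t(j_t)\le\ln2 .
\]
Jensen's inequality gives $E_kY\ge1/2$.

Define
\[
Z=\frac{\lambda}{\tau_q}\max\Big\{0,\ \frac{pY}{4\ee}-(q+1)\Big\}.
\]
We claim that $D\ge Z\|z_p\|^2$. This is trivial if $z_p=0$ or $Z=0$. Otherwise $N=p$, and (\ref{barB}), (\ref{nu}) and (\ref{Mz}) give an index $t<p$ with
\[
1+\frac{\mu D}{\|Az_t\|^2}\ge\frac{pY}{4\ee(q+1)} .
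\]
The claim follows from $\|Az_t\|^2\ge\lambda\|z_p\|^2$.

Since $\tau_q\ge(\varrho-q)\lambda\ge(p-q)\lambda$, we have $Z\le1/(4\ee)$. Therefore
\[
\frac{\|z_p\|^2}{\|z_0\|^2}\le\frac1{1+Z}\le1-\frac{Z}{1+1/(4\ee)} .
\]
Finally,
\[
E_kZ\ge\frac{p\lambda}{\tau_q}\Big(\frac1{8\ee}-\frac1{50}\Big)\ge0.025\,\frac{p\lambda}{\tau_q},
\qquad 1+\frac1{4\ee}<1.1 .
\]
These bounds give the required contraction, and (\ref{main2}) follows by iteration.
\end{proof}

\noindent{\bf Remark 2.} By (\ref{main2}), at most $50(\tau_q/\lambda)\ln(1/\varepsilon)+p+1$ steps reduce the expected squared error by a factor $\varepsilon\in(0,1)$. Up to constants, this is the Strohmer--Vershynin bound for a system from which the $q$ leading singular directions have been removed exactly. The algorithm does not use $q$, so the bound holds for all admissible $q$ at once. If $p>\varrho$, the method terminates within $\varrho$ steps.

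\medskip
\noindent{\bf Remark 3.} Like GRKO, the method maintains the full residual. Our comparisons count steps within this family. They do not compare running times with the block methods of \cite{XXZ,DNRY}, which need no full residual.

\subsection{Count Weighted Residual Kaczmarz Method with Oblique Projection}
The MWRKO method divides each squared residual by $\|a_j\|^2$. We divide it instead by a counter that records how often the row has been used. This is the Jefferson--D'Hondt rule of apportionment, with the squared residuals in the role of votes.

\begin{algorithm}[ht]
\caption{Count Weighted Residual Kaczmarz Method with Oblique Projection (CWRKO)}
\begin{algorithmic}[1]
\State Run Algorithm \ref{a1} with $p=1$, selecting
\[
i_{k+1}\in\arg\max_j\frac{|r_j^{(k)}|^2}{n_j^{(k)}},\qquad n_j^{(k)}=1+\#\{1\le l\le k:i_l=j\}
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t3}
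For the consistent system (\ref{sys}), any $x^{(0)}\in R^n$ and any integer $K\ge1$, the CWRKO iterates satisfy
\begin{equation}\label{main3}
\|x^{(2K)}-\tilde x\|^2\le\Big(1+\frac{K}{m+2K}\cdot\frac{\lambda}{10\ee\,\tau_1}\Big)^{-K}\|x^{(0)}-\tilde x\|^2 .
\end{equation}
If $x^{(0)}\in R(A^T)$, the iterates converge to $x^*$.
\end{theorem}
\begin{proof}
Assume $z^{(2K)}\ne0$. Let $v$ be a leading right unit singular vector of $A$ and put $Q=I-vv^T$, so that $\sum_h\|Qa_h\|^2=\tau_1$. Fix $k=2l$ with $0\le l<K$. Write $z,z',z''$ for $z^{(k)},z^{(k+1)},z^{(k+2)}$, and let $i=i_{k+1}$ and $j=i_{k+2}$. Since $j\ne i$, we have $n_j^{(k+1)}=n_j^{(k)}$. Put
\[
\hat a_i=\frac{a_i}{\sqrt{n_i^{(k)}}},\qquad \hat a_j=\frac{a_j}{\sqrt{n_j^{(k)}}},\qquad
\theta_l=\max\{\|Q\hat a_i\|,\|Q\hat a_j\|\},\qquad \eta^2=\frac{\lambda\|z''\|^2}{m+2K}.
\]
The counters sum to at most $m+2K$. The selection rule and (\ref{pyth}) therefore give
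\[
|\langle\hat a_i,z\rangle|\ge\max\{\eta,|\langle\hat a_j,z\rangle|\},\qquad |\langle\hat a_j,z'\rangle|\ge\eta .
\]

Choose $\alpha,\beta$ with $|\alpha|+|\beta|=1$ such that $y=\alpha\hat a_i+\beta\hat a_j$ is orthogonal to $v$. Then $\|y\|=\|Qy\|\le\theta_l$. By Lemma \ref{l1}, $z'\perp a_i$ and $z''\perp a_i,a_j$. Hence
\[
\langle y,z''\rangle=0,\qquad |\langle y,z'\rangle|\ge|\beta|\eta,\qquad |\langle y,z\rangle|\ge(1-2|\beta|)\eta .
\]
It follows that
\[
\eta\le|\langle y,z-z''\rangle|+2|\langle y,z'-z''\rangle|
\le\theta_l\big(\|z-z'\|+3\|z'-z''\|\big)\le\theta_l\sqrt{10(\|z\|^2-\|z''\|^2)} .
\]
Thus $\theta_l>0$ and
\begin{equation}\label{pair}
\|z^{(2l)}\|^2\ge\Big(1+\frac{\lambda}{10(m+2K)\theta_l^2}\Big)\|z^{(2l+2)}\|^2 .
\end{equation}

Assign each pair of steps to one of its two rows that attains $\theta_l$, and suppose that row $h$ receives $K_h$ pairs. The values of its counter at different selections are distinct positive integers. By the multinomial theorem,
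\[
\prod_{l<K}\theta_l^2\le\prod_h\frac{\|Qa_h\|^{2K_h}}{K_h!}\le\frac{\tau_1^K}{K!}\le\Big(\frac{\ee\tau_1}{K}\Big)^K .
\]
For positive numbers $s_l$, convexity of $x\mapsto\ln(1+\ee^x)$ gives $\prod_l(1+s_l)\ge(1+(\prod_ls_l)^{1/K})^K$. Multiplying the inequalities (\ref{pair}) now proves (\ref{main3}).
\end{proof}

\noindent{\bf Remark 4.} Once $2K\ge m$, the factor in (\ref{main3}) is at most $(1+\lambda/(109\tau_1))^{-1}$ per pair of steps. Because of the constant, this does not improve (\ref{rho}) for every matrix. It does so when $\tau_1$ is much smaller than $\Delta\gamma_2$.

\section{Examples and Lower Bounds}
The examples in this section are analytic. For fixed $p\ge1$, let $g_1,\dots,g_{p+2}\in R^{p+1}$ be the unit vertices of a regular simplex centered at the origin. Any $p+1$ of them are linearly independent, and
\[
\sum_ig_i=0,\qquad \sum_ig_ig_i^T=\frac{p+2}{p+1}I .
\]
We take $b=0$. Constants in $O(\cdot)$ depend only on $p$.

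\subsection{A Cluster of Rows with a Few Outliers}
\begin{example}\label{e1}
Let $m$ be large, with $m-p$ even. Choose distinct numbers $t_{p+3},\dots,t_m$ with $\frac12\le|t_i|\le1$ and $\sum t_i=0$. Define $\epsilon>0$ by $\epsilon^{-2}=16(p+2)+\sum t_i^2$, so that $\epsilon^2\le4/m$. In $R\times R^{p+1}\times R$, take
\[
a_i=(0,g_i,4\epsilon)\quad(i\le p+2),\qquad a_i=(1,0,\epsilon t_i)\quad(i>p+2),\qquad x^{(0)}=(0,0,1).
\]
We call these rows outliers and cluster rows, respectively. All row norms are $1+O(1/m)$, and
\[
A^TA=\operatorname{diag}\Big(m-p-2,\ \frac{p+2}{p+1}I,\ 1\Big),\qquad \lambda=1,\qquad \tau_1=p+3 .
\]
\end{example}

\begin{theorem}\label{t4}
Run Algorithm \ref{a1} with memory $p$ on Example \ref{e1}. Let $i_1$ be arbitrary, and suppose that every later index satisfies
\begin{equation}\label{weak}
\frac{|r^{(k)}_{i_{k+1}}|^2}{\|a_{i_{k+1}}\|^2}\ge\frac12\max_j\frac{|r_j^{(k)}|^2}{\|a_j\|^2}.
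\end{equation}
There is $c_p>0$ such that, for all sufficiently large $m$, we have $\|z^{(k)}\|^2\ge\frac34\|z^{(0)}\|^2$ whenever $k\le c_pm$.
\end{theorem}
\begin{proof}
Write $z^{(k)}=(\alpha_k,y_k,\xi_k)$, and note that $\|z^{(k)}\|\le1$. Suppose that $i_2,\dots,i_k$ are outliers. We estimate the first $k$ steps and then show that $i_{k+1}$ is an outlier too.

Each of these steps projects out a set $S$ of at most $p+1$ rows, of which at most one is a cluster row. If $S$ contains the cluster row $i_1$, the new first coordinate is $-\epsilon t_{i_1}$ times the new last coordinate. Otherwise the first coordinate does not change. Hence $|\alpha_l|\le\epsilon$ for $l\le k$.

The submatrix $A_S$ is within $O(\epsilon)$ of a matrix whose rows are distinct vectors among $(0,g_i,0)$ and $(1,0,0)$. The latter has full row rank, and there are finitely many such matrices. Thus $\|A_S^\dag\|=O(1)$ and
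\[
y_{l+1}=(I-\Pi)y_l+O(\epsilon),
\]
where $\Pi$ projects orthogonally onto the span of the $g_i$ that occur in $S$. In particular, $y_1=O(\epsilon)$.

For $1\le l<k$, the outliers have equal norms and $\max_i\langle g_i,y_l\rangle^2\ge\|y_l\|^2/(p+1)$. So (\ref{weak}) gives
\[
|\langle g_{i_{l+1}},y_l\rangle|\ge\frac{\|y_l\|}{\sqrt{2p+2}}-8\epsilon .
\]
If $\|y_l\|\ge16\epsilon\sqrt{2p+2}$, it follows that $\|(I-\Pi)y_l\|\le\vartheta\|y_l\|$ with $\vartheta^2=1-1/(8p+8)$. In either case $\|y_{l+1}\|\le\vartheta\|y_l\|+O(\epsilon)$. Hence $y_l=O(\epsilon)$ uniformly in $l\le k$.

Every residual entry is therefore $O(\epsilon)$, and so is every step length $\|A_S^\dag A_Sz^{(l)}\|$. By (\ref{pyth}), $\|z^{(k)}\|^2\ge1-O(k/m)$. For a suitable $c_p$, large $m$ and $k\le c_pm$, we obtain $\|z^{(k)}\|^2\ge3/4$ and $|\xi_k|\ge3/4$.

The residuals of the outliers have mean $-4\epsilon\xi_k$. The maximum in (\ref{weak}) is thus at least $9\epsilon^2/(1+16\epsilon^2)>8\epsilon^2$. The corresponding quotient for a cluster row is at most $(|\alpha_k|+\epsilon)^2\le4\epsilon^2$. Hence $i_{k+1}$ is an outlier, and the induction is complete.
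\end{proof}

\noindent{\bf Remark 5.} The selection rules of GRKO, MWRKO and GMIRK all satisfy (\ref{weak}) after the first step. So none of these methods admits a rate depending only on $\lambda/\tau_1$, even with more memory. On the same system with $p=1$, Theorem \ref{t1} gives PRKO the factor $19/20$ per two steps, for every $m$. By Theorem \ref{t3}, CWRKO halves the squared error in $O(\sqrt m)$ steps.

\subsection{Optimality of the Memory and of the Rate}
\begin{example}\label{e2}
Take the $p+2$ rows $(g_i,\epsilon)$ and $x^{(0)}=(0,1)$. For small $\epsilon$ we have $\lambda=\tau_{p+1}=(p+2)\epsilon^2$. Each step projects out at most $p+1$ rows. As $\epsilon\to0$, each of the finitely many possible projectors tends to one that fixes $(0,1)$. For every fixed $k$, it follows that $\|z^{(k)}\|\to\|z^{(0)}\|$, whichever rows are selected, although $\lambda/\tau_{p+1}=1$. Thus a uniform rate in terms of $\lambda/\tau_q$ requires $p\ge q$. Theorem \ref{t1} attains this limit for $q=1$, and Theorem \ref{t2} attains it up to an absolute factor.
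\end{example}

\begin{example}\label{e3}
Let $A$ be an $n\times n$ diagonal matrix with $q$ entries larger than $1$, followed by $n-q$ entries equal to $1$. Let $x^{(0)}$ have $q$ zeros followed by $n-q$ ones. Each step removes one nonzero coordinate. For every selection rule and $k\le n-q$, we get
\[
\|z^{(k)}\|^2=\Big(1-\frac{k\lambda}{\tau_q}\Big)\|z^{(0)}\|^2 .
\]
Hence the decrease $p\lambda/(50\tau_q)$ per $p$ steps in Theorem \ref{t2} is optimal up to an absolute constant.
\end{example}

\section{Conclusion}
The rate of a Kaczmarz method with oblique projection can be governed by the spectral tail of $A$ instead of the largest angle between its rows. Sampling in proportion to the squared residuals achieves this for the leading singular value at the cost per step of GRKO, and it retains the best earlier bound in expectation. With $O(q)$ stored rows it removes $q$ singular values, at a rate of optimal order. Counting past selections gives a deterministic result for $q=1$. The earlier greedy rules can miss these rates by a factor of order $m$. We have not optimized the constants, and we leave open whether a comparably simple deterministic rule attains the rate of Theorem \ref{t2} with $O(q)$ stored rows.

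\begin{thebibliography}{99}
\bibitem{AM} A. El Alaoui and M. W. Mahoney, Fast randomized kernel ridge regression with statistical guarantees, NeurIPS, 2015.
\bibitem{BW} Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, SIAM J. Sci. Comput. 40 (2018), A592--A606.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012), 1704--1721.
\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber, Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations, arXiv:2207.06503.
\bibitem{DNRY} M. Derezi\'nski, D. Needell, E. Rebrova and J. Yang, Randomized Kaczmarz methods with beyond-Krylov convergence, arXiv:2501.11673.
\bibitem{DG} K. Du and H. Gao, A new theoretical estimate for the convergence rate of the maximal weighted residual Kaczmarz algorithm, Numer. Math. Theor. Meth. Appl. 12 (2019), 627--639.
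\bibitem{LNW} T. Li, D. Needell and Q.-W. Wang, OCP: a greedy projection method for row-sparse representations of minimum-norm solutions, arXiv:2611.22253.
\bibitem{LWBL} W. Li, Q. Wang, W. Bao and L. Liu, On Kaczmarz method with oblique projection for solving large overdetermined linear systems, arXiv:2106.13368.
\bibitem{LR} J. Lok and E. Rebrova, A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation, arXiv:2309.04889.
\bibitem{Mc} S. F. McCormick, The methods of Kaczmarz and row orthogonalization for solving linear equations and least squares problems in Hilbert space, Indiana Univ. Math. J. 26 (1977), 1137--1150.
\bibitem{NW} D. Needell and R. Ward, Two-subspace projection method for coherent overdetermined systems, arXiv:1204.0277.
\bibitem{St} S. Steinerberger, A weighted randomized Kaczmarz method for solving linear systems, arXiv:2007.02910.
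\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.
\bibitem{SHZX} Y. Su, D. Han, Y. Zeng and J. Xie, On greedy multi-step inertial randomized Kaczmarz method for solving linear systems, arXiv:2308.00467.
\bibitem{WLBL} F. Wang, W. Li, W. Bao and L. Liu, Greedy randomized and maximal weighted residual Kaczmarz methods with oblique projection, arXiv:2106.13606.
\bibitem{XXZ} R. Xiang, J. Xie and Q. Zhang, Randomized block Kaczmarz with volume sampling: Momentum acceleration and efficient implementation, arXiv:2503.13941.
\end{thebibliography}
\end{document}
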